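# ON THE OPTIMAL CONVERGENCE RATE OF GENETIC ALGORITHMS WITH NOISY SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error of a genetic algorithm can decrease when selection is noisy and no scores are stored. We prove that there is a universal exponent $\alpha$, with $\log_3 2\le\alpha\le 5/6$, having the following property. For every finite problem with a unique optimum, nondegenerate mutations and nondegenerate comparisons favouring the optimum, the least error probability achievable with $n$ mutations and binary tournaments, planned in advance, is $\exp(-n^{\alpha+o(1)})$. Larger tournaments, Boltzmann selection and crossover do not improve the exponent, as long as each offspring, given the past, copies each of its parents with probability at least $\exp(-n^{o(1)})$. Under the same condition, well-mixed populations cannot exceed the exponent $1/2$. The exact value of $\alpha$ is left open. The proof also shows that a circuit computing the conjunction of two bits in spite of $k$ short-circuited gates needs more than $k^{6/5}$ gates, whatever their type and fan-in.

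**Key words.** genetic algorithms, mean cost optimization, noisy selection, convergence rates, fault-tolerant circuits

**AMS subject classifications.** 60J10, 68W50, 92D15, 94C12

**Introduction.** Let $S$ be a finite set with at least two points, and let $U(x)=E(L(Z,x))$ be a mean cost with a unique minimizer $x^\star\in S$. This paper asks how reliably $x^\star$ can be found by mutation and selection alone, when only the random values $L(Z,x)$ are observed.

Mutations are described by a Markov kernel $K$ and a starting point $x_0$. Selection is described by the probability $\pi(x,y)$ that $x$ wins a noisy comparison with $y$. We assume

$$
\begin{gathered}
K\text{ is irreducible},\qquad K(x,x^\star)<1\ \text{ for all }x,\qquad x_0\ne x^\star,\\
\pi(x,y)+\pi(y,x)=1,\qquad 0<\pi(x,y)<1,\qquad \pi(x^\star,y)>1/2\ \text{ for } y\neq x^\star .
\end{gathered}
\tag{1}
$$

For instance, suppose that $0\le L\le1$ and $\max U-\min U<1$. Draw one sample of $Z$ and let $x$ win with probability $(1+L(Z,y)-L(Z,x))/2$. Then the conditions on $\pi$ hold.

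A *tournament algorithm* creates individuals one after another, using fresh randomness each time. An individual is a founder, of type $x_0$, or a $K$-mutant of an earlier individual, or a copy of the winner of a comparison between two earlier individuals. The *plan* says which individuals are mutated or compared and which one is returned. It is fixed in advance and is otherwise arbitrary, so the population may change in size, split into islands and merge again. Let $e(n)$ be the least probability of not returning $x^\star$, over all plans with at most $n$ individuals.

Our main result, Theorem 4, is that under (1)

$$
e(n)=\exp\left(-n^{\alpha+o(1)}\right),\qquad 0.6309\ldots=\log_32\le\alpha\le 5/6, \tag{2}
$$

where $\alpha$ does not depend on $S$, $K$, $\pi$ or $x_0$. One sequence of plans attains this rate for all problems.

The question comes from Del Moral and Miclo [6]. They apply generalized simulated annealing to two genetic algorithms with exact fitness and, separately, to mean cost optimization by running averages. They observe that transition kernels can be combined in many ways, and they close by raising the problem of quantitative convergence for mean costs. The rates obtained later for such noisy annealing [2], like those for annealed genetic algorithms [4], are negative powers of $n$.

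An algorithm that may count wins has an exponentially small error, by Hoeffding's inequality. It has long been suggested that a large population performs this averaging implicitly; see Fitzpatrick–Grefenstette [8] and the survey [9]. Population sizing models and running time bounds under noise can be found in [14] and [5]. These works concern particular algorithms, whereas (2) concerns the best one. The inequality $\alpha<1$ says that no plan makes implicit averaging as reliable as counting. The inequality $\alpha>1/2$, with Proposition 2 below, says that well-mixed populations are not optimal.

The closest earlier work comes from circuit theory. Kleitman, Leighton and Ma [10] asked how many gates are needed to compute the conjunction of two bits when $k$ gates may be short-circuited to one of their inputs. They obtained the bounds $\Omega(k\log k/\log\log k)$ and $O(k^{\log_23})$; see [3] for later work on this model. The three-gate recursion behind their upper bound, also used in [12], is what gives $\alpha\ge\log_32$. The bound $\alpha\le5/6$ and the universality of $\alpha$ are the contributions of this paper.

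Section 1 is combinatorial. In section 1.1 we define the strength of a pedigree as the number of selections that must go wrong for one ancestor to determine the output. Section 1.2 shows that $n$ selections give strength at most $n^{5/6}$. Section 1.3 shows that general pedigrees have the same exponent as binary pedigrees with two sources. Section 2 contains the applications: lower bounds for genetic algorithms in section 2.1, the proof of (2) in section 2.2, and the circuit bound in section 2.3.

## 1. General results

A reader interested only in the applications needs the definitions of section 1.1, Lemma 2, and Theorems 1 and 2.

### 1.1. Pedigrees and their strength

A *pedigree* is a finite acyclic directed graph, numbered so that parents precede their children. A parent may be repeated. Vertices without parents are *sources*, the others are *gates*, and the *size* is the number of gates. As in the ancestral selection graph [11], the parents of a gate are the individuals from which it could inherit.

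For a set $Y$ of vertices and a set $F$ of gates, let $R(Y,F)$ be the smallest set that contains $Y$ and also contains

- every gate all of whose parents belong to it;
- every gate of $F$ at least one of whose parents belongs to it.

This is the set invaded by a bad type placed on $Y$ when the selections in $F$ go wrong. Induction along the numbering gives

$$
R(\emptyset,F)=\emptyset,\qquad Y'\subset R(Y,F)\ \Longrightarrow\ R(Y',F')\subset R(Y,F\cup F'). \tag{3}
$$

Moreover, whether $v\in R(Y,F)$ depends only on those elements of $Y$ that equal $v$ or are ancestors of $v$. Set

$$
D(v,z)=\min\{|F|:\ v\in R(\{z\},F)\},\qquad \rho(v)=\min\{D(v,s):\ s\text{ a source}\},
$$

with $\min\emptyset=\infty$. We call $\rho(v)$ the *strength* of $v$. The number $D(v,z)$ is finite exactly when $z$ is $v$ or an ancestor of $v$, and it is at most 1 when $z$ is a parent of $v$. By (3),

$$
\rho(v)\le D(v,z)+\rho(z). \tag{4}
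$$

Let $\mathcal N(k)$ be the least size of a pedigree having a vertex of strength at least $k$. This function is nondecreasing, with $\mathcal N(0)=0$ and $\mathcal N(1)=1$.

**LEMMA 1.** *If $r\ge0$ is an integer and $\rho(v)>r$, the ball $B(v,r)=\{u: D(v,u)\le r\}$ has at least $\mathcal N(r+1)$ elements.*

*Proof.* The ball contains no source. Take its elements as the gates of a new pedigree, and their parents outside the ball as the sources. If $v\in R(\{u\},F)$ in the new pedigree for such a source $u$, the same holds in the original one. Hence $|F|\ge D(v,u)\ge r+1$. □

Suppose that a gate $o$ has been chosen as the *output*. We say that $F$ *breaks* the pedigree if $o\in R(Y,F)$ for some proper subset $Y$ of the sources. When there are two sources, the least cardinality of a breaking set is $\rho(o)$.

We shall compose pedigrees in the manner of Moore and Shannon [13]. To *substitute* a block for a gate $g$ is to insert a private copy of a pedigree whose output takes the place of $g$. Each source of the block is identified with a parent of $g$, and every parent is used.

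**LEMMA 2.** *Let $\widehat G$ be obtained from $G$ by substituting a block for each gate. Let $Y$ be a set of sources, $F$ a set of gates of $\widehat G$, and $J$ the set of gates of $G$ whose block is broken by $F$. Then every vertex of $G$ that lies in $R_{\widehat G}(Y,F)$ lies in $R_G(Y,J)$.*

*Proof.* If the output of the block of $g$ is invaded, then at least one parent of $g$ is invaded. If some other parent is not, the block is broken. The claim follows by induction. □

**DEFINITION 1.** An *amplifier* is a pedigree with two sources and an output, in which every gate has two parents. Its strength is that of its output. We set

$$
\gamma=\inf\frac{\log n}{\log k},\qquad \alpha=\frac1\gamma ,
$$

where the infimum runs over all amplifiers of size $n$ and strength $k\ge2$.

*Examples.*

1. Let $\Delta$ consist of two gates, each having both sources as parents, and an output having these two gates as parents. A set breaks $\Delta$ exactly when it contains at least two of the three gates. Thus $\gamma\le\log_23$. This is the construction of [10, 12].
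2. Take any number of generations of two individuals, each having the whole preceding generation as parents. Two wrong selections in the first generation determine all later ones, so the strength is at most 2. A long ancestry therefore does not by itself give strength.

### 1.2. Coalescence of ancestral lines

The second example suggests the method. If few vertices have strength close to a given level, the ancestral lines crossing that level can be merged cheaply, and everything above it is then invaded at no further cost. We merge them by growing balls simultaneously, an idea borrowed from Steiner tree algorithms [1].

Fix a pedigree. For $1\le s\le i$, write

$$
W_i(s)=|\{v:\ i-s<\rho(v)\le i\}|.
$$

All the vertices counted here are gates. Let $\sigma>1$ and $p=1/(\sigma-1)$. An increasing sequence $(g_m)_{m\ge2}$ of positive numbers is *admissible* if

$$
g_m\le\sum_{j=1}^m\Big(1-(g_m/g_{m+j})^p\Big)^{\sigma}\qquad\text{for all }m\ge2. \tag{5}
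$$

**PROPOSITION 1.** *Let $o$ be a vertex, let $1\le h\le i<\rho(o)$ be integers, and let $c,\lambda>0$. Assume that*

$$
\mathcal N(s)\ge c\,s^\sigma\quad\text{and}\quad W_i(s)\le c\lambda s\qquad\text{for }1\le s\le h. \tag{6}
$$

*Let $(g_m)$ be admissible and put $u_m=(\lambda/g_m)^p$. If $M\ge1$ and $u_{M+1}<h$, there are a set $Y$ of at most $M$ vertices, each of strength at most $i$, and a set $F$ such that*

$$
o\in R(Y,F),\qquad |F|\le M u_{M+1}+\sum_{m>M}u_m .
$$

*Proof.* Let $T=\{v:\rho(v)>i\}$. A *line* is a pair $(v,b)$, where $v\notin T$ is its position and $b$ is its birth time. Its ball at time $t\ge b$ is $B(v,t-b)$. We start with one line $(v,0)$ for each vertex of strength $i$.

At each time $t=0,1,\dots,h-1$ we repeat the following operations until neither applies, always giving priority to the first.

1. If the ball of a line meets $T$, delete the line.
2. If the balls of two lines share a vertex $z$, replace these two lines by $(z,t)$.

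The priority rule ensures that $z\notin T$. Each operation decreases the number of lines by one.

*The invaded set.* Let $Y$ denote the set of current positions. We maintain a set $F$ such that $T\subset R(Y,F)$. At the start $F=\emptyset$ will do. Indeed, by (4), the parents of a vertex of $T$ have strength at least $i$, and we can argue by induction along the numbering.

In operation 2, for each of the two lines $(v,b)$, we add to $F$ a set $F'$ with $|F'|\le t-b$ and $v\in R(\{z\},F')$. The inclusion is preserved by (3).

In operation 1, we add a set $F'$ with $|F'|\le t-b$ and $v\in R(\{u\},F')$ for some $u\in T$. Since $u$ is a strict ancestor of $v$, we have $u\in R(Y\setminus\{v\},F)$. Hence $v\in R(Y\setminus\{v\},F\cup F')$, and the inclusion is again preserved.

Thus a line born at time $b$ and removed at time $t$ adds at most $t-b$ gates to $F$.

*The number of lines.* Let $r(t)$ be the number of lines after the operations of time $t$, and put

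$$
t_m=|\{0\le t<h:\ r(t)\ge m\}|.
$$

Both $r(t)$ and $t_m$ are nonincreasing. By (4) and induction, every line $(v,b)$ satisfies $\rho(v)\ge i-b$, and all vertices in its ball at time $t$ have strength at least $i-t$. Since $t<i$, Lemma 1 shows that this ball has at least $\mathcal N(t-b+1)$ elements. After the operations of time $t$, the balls are disjoint and avoid $T$. Therefore

$$
\sum_{\text{lines }(v,b)}\mathcal N(t-b+1)\le W_i(t+1). \tag{7}
$$

Suppose that $t_m\ge1$, and take $t=t_m-1$, so that $r(t)\ge m$. Let $1\le j\le m$ be such that $t_{m+j}<t_m$. Then $r(t_{m+j})\le m+j-1$, so at most $j-1$ operations take place at times in $(t_{m+j},t]$. Consequently, the $j$th youngest line present at time $t$ was born no later than $t_{m+j}$. From (6) and (7) we obtain

$$
\sum_{j=1}^m(t_m-t_{m+j})^\sigma\le\lambda t_m. \tag{8}
$$

We claim that $t_m\le u_m$ for all $m\ge2$. For large $m$ we have $t_m=0$, and we proceed by downward induction. If $t_m>u_m$, then

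$$
t_{m+j}/t_m\le u_{m+j}/u_m=(g_m/g_{m+j})^p .
$$

Now (5) and (8) give $g_mt_m^\sigma\le\lambda t_m$. This means $t_m\le u_m$, a contradiction.

*Conclusion.* We have $t_{M+1}\le u_{M+1}<h$. Stop after the operations of time $t_{M+1}$, when at most $M$ lines remain. A line born at $b$ and removed at $t$ is counted in $r(b),\dots,r(t-1)$. Hence

$$
|F|\le\sum_{t<t_{M+1}}r(t)=\sum_{m\ge1}\min(t_m,t_{M+1})=Mt_{M+1}+\sum_{m>M}t_m .
$$

The bounds $t_m\le u_m$ finish the proof. □

A strong vertex does not allow all the lines to merge cheaply, so the second condition in (6) must fail at every level. This gives the following estimate.

**THEOREM 1.** *For every $k\ge1$ we have $\mathcal N(k)\ge k^{6/5}$. In particular, $\log_32\le\alpha\le5/6$.*

*Proof.* Take $\sigma=6/5$, so that $p=5$, and set

$$
g_2=5/3,\qquad g_3=2.3,\qquad g_m=0.7\,m\quad(m\ge4).
$$

Write $\Sigma_m=\sum_{j=1}^m(g_m/g_{m+j})^5$. Since $(1-x)^\sigma\ge1-\sigma x$, condition (5) follows from $g_m\le m-1.2\,\Sigma_m$. This inequality holds because $\Sigma_2<0.275$, $\Sigma_3<0.55$, and

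$$
\Sigma_m\le\int_0^\infty(1+x/m)^{-5}\,dx=m/4\qquad(m\ge4).
$$

Put $a=0.08$ and $b=0.2$. Then $g_2^{-5}=0.07776<a$, and

$$
2g_2^{-5}+\sum_{m\ge3}g_m^{-5}\le 0.156+0.016+(0.7)^{-5}\int_3^\infty x^{-5}\,dx<b. \tag{9}
$$

We use induction on $k$, the case $k=1$ being clear. Let $k\ge2$, and consider a pedigree of size $\mathcal N(k)$ with $\rho(o)\ge k$. For $1\le i<k$, define $\lambda_i$ by

$$
\lambda_i^5=\min\left(\frac ia,\ \frac{k-i}b\right).
$$

We apply Proposition 1 with $c=1$, $\lambda=\lambda_i$, $M=1$ and $h=\lfloor u_2\rfloor+1$. Note that $h\le i$, because $u_2<a\lambda_i^5\le i$. If (6) held, (9) would provide a vertex $z$ with $\rho(z)\le i$ and $D(o,z)<b\lambda_i^5\le k-i$, contrary to (4). The first part of (6) holds by induction. Hence there is an integer $s_i$ with

$$
1\le s_i\le i,\qquad s_i-1\le a\lambda_i^5,\qquad W_i(s_i)>\lambda_is_i. \tag{10}
$$

On $[0,k]$, consider the concave function

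$$
\psi(x)=\min\left(\frac xa,\ \frac{k-x}{a+b}\right)^{1/5}.
$$

Every integer $j\in(i-s_i,i]$ satisfies $\psi(j)\le\lambda_i$. If $\lambda_i^5=i/a$, this follows from $j\le i$. Otherwise it follows from $k-j\le k-i+s_i-1\le(a+b)\lambda_i^5$.

Starting at $i=k-1$ and repeatedly replacing $i$ by $i-s_i$, we partition $\{1,\dots,k-1\}$ into intervals satisfying (10). Counting also the gate $o$, and using concavity, we get

$$
\mathcal N(k)\ge1+\sum_{j=1}^{k-1}\psi(j)\ge1+\int_{1/2}^{k-1/2}\psi(x)\,dx .
$$

The integral over all of $[0,k]$ equals $\frac56(2a+b)^{-1/5}k^{6/5}$, which exceeds $1.02\,k^{6/5}$. The two omitted intervals contribute at most

$$
\tfrac56\,2^{-6/5}\big(a^{-1/5}+(a+b)^{-1/5}\big)<1.07 .
$$

Thus $\mathcal N(k)\ge1.02\,k^{6/5}-0.07$. For $k\ge3$ this is at least $k^{6/5}$. For $k=2$ it exceeds 2, so $\mathcal N(2)\ge3>2^{6/5}$. □

### 1.3. Universality of the exponent

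Definition 1 uses only two sources and two parents per gate. We now show that neither restriction affects the exponent, beginning with the number of parents.

**LEMMA 3.** *If a pedigree $H$ has two sources, $n$ gates and an output of strength $k\ge1$, then $n\ge(2^\gamma-2)k^\gamma$.*

*Proof.* Define $\sigma>1$ by $n=(2^\sigma-2)k^\sigma$. It suffices to show that $\gamma\le\sigma$. Let $m\ge2$ bound the number of parents of a gate of $H$.

For every real $\ell>0$ we construct a pedigree $A_\ell$, with $m$ sources and two parents per gate, whose breaking sets all have at least $\ell$ elements. For $\ell\le1$, take a binary tree with the $m$ sources as its leaves.

For $\ell>1$, first turn the two sources of $H$ into gates, each having the same $m$ new sources as parents. Then substitute $A_{\ell/2}$ for these two gates and $A_{\ell/(2k)}$ for every original gate of $H$. By Lemma 2, a set breaking $A_\ell$ either breaks both copies of $A_{\ell/2}$, or breaks one of them and at least $k$ of the other blocks. In either case it has at least $\ell$ elements.

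Let $C=(m-1)(2k)^\sigma$. The size of $A_\ell$ is at most $C\ell^\sigma$ for $1/(2k)<\ell\le1$. The same bound follows for all $\ell>1$ by induction, because

$$
2(\ell/2)^\sigma+n\big(\ell/(2k)\big)^\sigma=\ell^\sigma .
$$

Identifying $m-1$ of the sources of $A_\ell$ gives an amplifier of strength at least $\ell$. Letting $\ell\to\infty$ yields $\gamma\le\sigma$. □

**THEOREM 2.** *There is an absolute constant $c>0$ such that $\mathcal N(k)\ge c\,k^\gamma$ for every $k\ge1$.*

*Proof.* Take $\sigma=\gamma$. Since $6/5\le\gamma<2$, we have $p=1/(\gamma-1)>1$. Let

$$
\kappa=\int_0^1\big(1-(1+x)^{-p}\big)^\gamma dx .
$$

The integrand is increasing, so the sequence $g_m=\kappa m$ is admissible. Because $p>1$, we can fix $M\ge2$ with

$$
(4/\kappa)^p\Big(M(M+1)^{-p}+\sum_{m>M}m^{-p}\Big)\le\frac16. \tag{11}
$$

Set $c=(2^\gamma-2)(6M)^{-\gamma}$. Then $c\le12^{-\gamma}$, so the assertion holds for $k\le12$. Let $k>12$ be a smallest counterexample, and take a pedigree of size $n<ck^\gamma$ with $\rho(o)\ge k$.

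Put $\lambda=4k^{\gamma-1}$ and $h=\lfloor k/3\rfloor$. Some integer $i\in(k/3,2k/3]$ satisfies $W_i(s)\le c\lambda s$ for all $s\le h$. Otherwise, descending from $\lfloor2k/3\rfloor$ as in the proof of Theorem 1, we could cover at least $k/3-1\ge k/4$ levels by disjoint intervals with more than $c\lambda$ gates per level. That would give $n>ck^\gamma$.

We now have $u_m=(4/(\kappa m))^pk$, and (11) gives $u_{M+1}\le k/6<h$. Proposition 1 provides a set $Y$ of at most $M$ vertices, each of strength at most $2k/3$, from which $o$ is invaded at cost at most $k/6$. For $1\le m\le M$, put

$$
d_m=\min\{|F|:\ o\in R(Y',F)\text{ for some }Y'\subset Y\text{ with }|Y'|\le m\}.
$$

Then $d_M\le k/6$, while $d_1\ge k/3$ by (4). Hence there is an $m\ge2$ with $d_m<\infty$ and

$$
d_{m-1}\ge d_m+k/(6M).
$$

Choose $Y'$ and $F$ attaining $d_m$. Necessarily $|Y'|=m$.

We form a pedigree $H$ on the vertex set $R(Y',F)$. The elements of $Y'$ become its sources. Every other vertex that belongs to $F$ keeps a single parent, chosen in $R(Y',F)$. The remaining vertices keep all their parents, which lie in $R(Y',F)$ by its definition. Induction along the numbering gives

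$$
R_H(Y'',F')\subset R(Y'',F\cup F')\qquad\text{for }Y''\subset Y'.
$$

Any set $F'$ breaking $H$ therefore has at least $d_{m-1}-d_m\ge k/(6M)$ elements.

Finally, identify all the sources of $H$ but one. The result has two sources, at most $n$ gates, and an output of strength at least $k/(6M)$. Lemma 3 gives $n\ge ck^\gamma$, a contradiction. □

## 2. Applications

We first convert bounds on strength into lower bounds on error probabilities. We then construct algorithms that attain them, and end with the consequence for circuits.

### 2.1. Genetic algorithms

The lower bound holds for a much larger class than the tournament algorithms.

**DEFINITION 2.** Let $0<q<1$. A *$q$-noisy genetic algorithm* with $n$ individuals consists of a pedigree with $n$ vertices, a vertex $o$, and $S$-valued random variables $X_v$. Writing $\mathcal F_v=\sigma(X_u:u<v)$, we require the following.

- (G1) If all parents of a gate have the same type, the gate has that type.
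- (G2) For every gate $v$ and every parent $u$ of $v$, $P(X_v=X_u\mid\mathcal F_v)\ge q$.
- (G3) For every source $s$, $P(X_s\ne x^\star\mid\mathcal F_s)\ge q$.

The pedigree may be random, provided these conditions hold conditionally on it.

The sources represent both founders and mutants, so their types may depend on the past. No Markov property or homogeneity in time is assumed.

**THEOREM 3.** *There is an absolute constant $C$ such that every $q$-noisy genetic algorithm with $n$ individuals satisfies*

$$
P(X_o\ne x^\star)\ge q^{\,1+\min(n^{5/6},\ Cn^\alpha)} .
$$

*Proof.* Condition on the pedigree. Choose a source $s$ and a set $F$ with $|F|=\rho(o)$ and $o\in R=R(\{s\},F)$. For each gate of $F\cap R$, choose a parent in $R$.

Consider the event that $X_s\ne x^\star$ and that each gate of $F\cap R$ has the type of its chosen parent. By (G2), (G3) and successive conditioning, it has probability at least $q^{1+|F|}$. On this event, (G1) shows by induction that every vertex of $R$ has type $X_s$. Thus

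$$
P(X_o\ne x^\star)\ge q^{1+\rho(o)}. \tag{12}
$$

Theorems 1 and 2 give the required bounds on $\rho(o)$. □

*Examples.*

1. Under (1), every tournament algorithm is $q$-noisy, with $q$ depending only on $K$ and $\pi$.
2. Boltzmann selection among $N$ individuals, at inverse temperature $\beta$ and with observed costs in $[0,1]$, satisfies (G2) with $q=e^{-\beta}/N$. The costs may be exact, independently perturbed, or driven by a common random environment.
3. Suppose an individual takes a $K$-step with probability $\varepsilon\le1/2$, as in the vanishing mutations of [4, 6]. With probability $2\varepsilon$ we declare the offspring a source and draw its type from $(I+K)/2$. Otherwise we declare it a gate with one parent. Then (G3) holds with $q=(1-K(x^\star,x^\star))/2$.
4. Uniform crossover of two words of length $d$, performed independently for each child, satisfies (G1) and (G2) with $q=2^{-d}$.
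5. Suppose that the laws of $L(Z,x)$, $x\in S$, have densities at most $\Lambda$ with respect to one another. Consider any symmetric rule that picks one of $m$ parents from one fresh independent evaluation of each. Comparison with the case of identically distributed evaluations gives (G2) with $q=\Lambda^{-m}/m$. Here the noise itself forces (G2).

Call an algorithm *well mixed* if its vertices are arranged in successive generations, with $o$ in the last one, as follows. The first generation consists of sources. Each later generation is either a *selection generation*, in which every member has the whole preceding generation as parents, or a *mutation generation*, in which every member is a source or has a single parent in the preceding generation. The sizes of the generations are arbitrary.

**PROPOSITION 2.** *A well-mixed $q$-noisy genetic algorithm with $n$ individuals satisfies $P(X_o\ne x^\star)\ge q^{1+\sqrt{2n}}$.*

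*Proof.* Keep only $o$ and its ancestors, and suppose that $k=\rho(o)\ge1$. Choose a source $s$ in the last generation that contains one. Let $N_1,\dots,N_l$ be the sizes of the later selection generations. Then $l\ge1$ and $N_l=1$.

Put into $F$ the gates of a path from $s$ to $o$ that lie in the first $j-1$ of these generations, together with the whole $j$th one. All subsequent generations are then invaded. Hence $k\le j-1+N_j$ for every $j\le l$. Taking $j=l$ gives $k\le l$, and so

$$
n\ge\sum_{j=1}^k(k-j+1)\ge k^2/2 .
$$

Now apply (12). □

Consider the two models of [6], in which mutation and selection are either alternated or chosen at random. Run them in discrete time from $x_0$, with the mutations of Example 3 and $\beta=O(\log n)$. By Proposition 2, a prescribed member of the final population is suboptimal with probability at least $\exp(-O(\sqrt n\log n))$, whatever the population size.

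*Remark.* Definition 2 does exclude some algorithms. In general it does not cover rules that store and average scores, or pedigrees adapted to the outcomes of earlier comparisons. Since (G2) is conditional on the past, it also excludes rules in which one comparison determines several offspring, such as keeping both the winner and the loser.

### 2.2. Mean cost optimization

We return to the setting of the introduction.

**THEOREM 4.** *Under assumption (1),*

$$
\lim_{n\to\infty}\frac{\log\log(1/e(n))}{\log n}=\alpha\in[\log_32,\ 5/6].
$$

*More precisely:*

1. *Any sequence of $q_n$-noisy genetic algorithms with at most $n$ individuals and $\log(1/q_n)\le n^{o(1)}$ has error probability at least $\exp(-n^{\alpha+o(1)})$.*
2. *There is one sequence of plans, with at most $n$ individuals, whose error probability is at most $\exp(-n^{\alpha-o(1)})$ for every problem satisfying (1). Only the $o(1)$ term depends on the problem.*

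The first assertion follows from Theorem 3, and it applies to tournament algorithms by Example 1 of section 2.1. For the second we need amplifiers that resist random errors.

For an amplifier $G$, let $\varphi_G(t)$ be the probability that it is broken by a set containing each gate independently with probability $t$. This is a nondecreasing function of $t$. Write $G\circ H$ for the amplifier obtained by substituting $H$ for every gate of $G$.

**LEMMA 4.** *Let $0\le t<1/2$ and $0<\delta<1$. For every sufficiently large $r$, depending only on $t$ and $\delta$, the following holds. If $G$ is an amplifier of size $n_0\le r$ and strength $k_0\ge2$, then $G_d=G^{\circ d}\circ\Delta^{\circ r}$ has size $3^rn_0^d$ and satisfies*

$$
\varphi_{G_d}(t)\le\delta^{\,k_0^d}\qquad(d\ge0).
$$

*Proof.* Distinct blocks are broken independently, so Lemma 2 gives $\varphi_{G\circ H}\le\varphi_G\circ\varphi_H$.

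We have $\varphi_\Delta(t)=3t^2-2t^3$. Its iterates tend to 0 on $[0,1/2)$, and they do so doubly exponentially because $\varphi_\Delta(t)\le3t^2$. Hence $\varphi_{G_0}(t)\le2^{-r}\delta$ for large $r$.

A union bound gives $\varphi_G(u)\le2^{n_0}u^{k_0}$. Since $k_0\ge2$, the numbers $y_d=2^{n_0}\varphi_{G_d}(t)$ satisfy $y_0\le\delta$ and $y_{d+1}\le y_d^{k_0}$. □

*Proof of the second assertion of Theorem 4.* We run a knockout competition whose matches become more reliable in the later rounds, as in [7], with an amplifier playing each match.

*The plan.* For large $n$, put $r=\lfloor\log\log n\rfloor$. Among amplifiers of size $n_0\le r$ and strength $k_0\ge2$, choose $G$ minimizing $\sigma=\log n_0/\log k_0$. Then $\sigma\ge6/5$, and $\sigma\to\gamma$ as $n\to\infty$. Let $h$ be the largest integer with

$$
10\,r\,3^r\,2^{\sigma h}\le n .
$$

Thus $2^h=n^{\alpha-o(1)}$.

From one founder, generate a chain of $2^h$ successive mutants. Place them in order at the leaves of a complete binary tree. At each node of height $j\ge1$, apply the amplifier $G_d$, with $d=\lceil j/\log_2k_0\rceil$, to the outputs of the two subtrees. Every gate is a tournament, and the algorithm returns the output at the root.

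The amplifier at height $j$ has at most $r3^r2^{\sigma j}$ gates. The total number of individuals is therefore at most

$$
1+2^h+r3^r\sum_{j=1}^h2^{h-j}2^{\sigma j}\le10\,r\,3^r\,2^{\sigma h}\le n .
$$

The plan does not depend on the problem.

*The error.* Fix a problem satisfying (1), and put $t=\max_{y\ne x^\star}\pi(y,x^\star)<1/2$. By irreducibility, there is a $j_0$ such that $2^{j_0}$ successive mutants miss $x^\star$ with probability at most $1/16$, from any starting point. Set $\delta=2^{-j_0}/16$. Take $n$ large enough that $h\ge j_0$ and Lemma 4 applies.

Suppose that the inputs of an amplifier at height $j$ have types $x^\star$ and $y\ne x^\star$. Mark its gates independently with probability $\pi(y,x^\star)$, and let $y$ beat $x^\star$ exactly at the marked gates. This reproduces the law of the tournaments. The output has type $y$ only if the marked set breaks the amplifier. Hence, given its inputs, the amplifier loses the type $x^\star$ with probability at most $\delta^{2^j}$.

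Let $\varepsilon_j$ be the probability that a tree of height $j$ does not return $x^\star$, maximized over the starting point of its chain of mutants. A union bound gives

$$
\varepsilon_{j_0}\le1/16+2^{j_0}\delta=1/8 .
$$

A tree fails only if both its subtrees fail or its last amplifier loses $x^\star$. The Markov property at the midpoint of the chain yields

$$
\varepsilon_j\le\varepsilon_{j-1}^2+\delta^{2^j}.
$$

Since $\delta\le1/16$, we have $\delta^{2^j}\le\frac14\,4^{-2^{j-j_0}}$. It follows by induction that $\varepsilon_j\le\frac12\,4^{-2^{j-j_0}}$ for all $j\ge j_0$. Taking $j=h$ completes the proof. □

### 2.3. Circuits with short-circuit faults

In the model of [10], a faulty gate outputs the value of one of its inputs, chosen by an adversary. A Boolean circuit with one output is *$k$-tolerant* if that output remains correct whenever at most $k$ gates are faulty.

**COROLLARY 1.** *A $k$-tolerant circuit for a function depending on at least two variables has at least $(k+1)^{6/5}$ gates, whatever their types and fan-in. The least size of a $k$-tolerant circuit for $x\wedge y$ is $k^{1/\alpha+o(1)}$, both with arbitrary gates and with two-input AND gates only.*

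*Proof.* Regard the circuit as a pedigree whose sources are the variables and the constants. Suppose that $o\in R=R(\{s\},F)$ for a source $s$. Short-circuit each gate of $F\cap R$ to a parent in $R$. Every vertex of $R$ then computes a function of $s$ alone, so the output is wrong on some input. A $k$-tolerant circuit therefore has $\rho(o)\ge k+1$, and Theorems 1 and 2 give the lower bounds.

Conversely, place an AND gate at every gate of an amplifier of strength greater than $k$. On equal inputs the circuit is always correct. On unequal inputs, with fault set $F$, all vertices of value 1 lie in $R(\{s\},F)$, where $s$ is the input equal to 1. The circuit is thus $k$-tolerant.

If $G$ has size $n_0$ and strength $k_0$, then $G^{\circ d}$ has size $n_0^d$ and, by Lemma 2, strength at least $k_0^d$. Choosing $\log n_0/\log k_0$ close to $\gamma$ gives the upper bound. □

*Remark.* We have not determined $\alpha$. By Definition 1, a single amplifier with $n$ gates and strength greater than $n^{\log_32}$ would improve both the algorithm of section 2.2 built from $\Delta$ and the construction of [10]. We know of none, and we conjecture that $\alpha=\log_32$.
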